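# Empirical likelihood posteriors on manifolds: consistency and coverage under smeariness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood confidence sets for the Fréchet mean on a manifold keep their asymptotic level when the mean is smeary. We ask whether the associated quasi posterior, penalized by $\varsigma_n$ times the sample Fréchet function, inherits this robustness. Assume a compact manifold, a unique mean, a nonsingular score covariance and a continuous positive prior. The posterior is then consistent if $\varsigma_n/\log n\to\infty$. On spheres and on real and complex projective spaces, this condition is necessary for consistency at all such distributions. For such penalties up to $n^{1/2+o(1)}$ and locally analytic Fréchet functions, we prove a Bernstein–von Mises theorem with no condition on the Hessian. On the spaces just listed, in dimension $m\ge2$, no penalty with $\varsigma_n/\log n\to\infty$ gives highest posterior density sets a worst-case asymptotic coverage above $1/2$ over positive polynomial densities, whatever the nominal level. For penalties up to $n^{1/2+o(1)}$, the worst case tends to exactly $1/2$ as the level tends to one. For the same penalties and isotropic smeariness of order $k>0$, the sets undercover at every level if and only if $m\ge2(k+1)$.

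Keywords: Bernstein–von Mises theorem; credible set; empirical likelihood; Fréchet mean; smeariness

## 1 Introduction

Directions, axes and planar shapes take values in compact Riemannian manifolds, where location is commonly summarized by the Fréchet mean. This mean can be smeary: the Hessian of the Fréchet function may be singular at the minimizer, and the sample mean then converges more slowly than $n^{-1/2}$ (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019).

Kurisu and Otsu (2026) observed that empirical likelihood avoids this difficulty. Their statistic $\ell(p)$ is built from the first-order condition and is asymptotically chi-squared at the mean, whatever the Hessian. Following Lazar (2003), they also propose to use $e^{-\ell/2}$ in Bayes' formula. Since $\ell$ cannot distinguish the mean from other critical points, they add the factor $e^{-\varsigma_nF_n}$, where $F_n$ is the sample Fréchet function.

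We ask whether robustness to smeariness survives this passage to a posterior. One might expect it to, because for moderate penalties a highest posterior density (HPD) set is essentially a sublevel set of $\ell$ near the mean. The difference is that its cutoff is determined by posterior mass rather than by a chi-squared table. The answer is negative, and we determine the extent of the failure. Throughout, the mean is unique, the score covariance is nonsingular, and the prior is continuous and positive. Our counterexamples live on spheres and on real and complex projective spaces, which we call model spaces.

First, $\varsigma_n/\log n\to\infty$ is sufficient for consistency on every compact manifold. On a model space, any other penalty allows the posterior to concentrate, along a subsequence, at the *maximizers* of some Fréchet function. Second, for locally analytic Fréchet functions and such penalties up to $n^{1/2+o(1)}$, the posterior is asymptotically a Gaussian kernel composed with the gradient of the Fréchet function. This yields a formula for the limiting coverage of HPD sets. Third, on a model space of dimension $m\ge2$, the worst-case coverage over positive polynomial densities is at most $1/2$ at every nominal level, for every penalty that ensures consistency. For penalties up to $n^{1/2+o(1)}$, this bound is attained in the limit as the level tends to one. Fourth, for these penalties and isotropic smeariness of order $k>0$, there is a critical dimension: HPD sets undercover at all levels exactly when $m\ge2(k+1)$. Their limiting coverage tends to zero as $m\to\infty$.

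The closest earlier results are those of Tang and Yang (2022), who introduced the same penalty for exponentially tilted empirical likelihood, and of Tang, Bhattacharya, Pati and Yang (2023), who extended it to submanifolds. They prove Bernstein–von Mises theorems and correct coverage with a sandwich covariance, which requires an invertible Hessian. The sufficiency of a logarithmic penalty in regular problems is due to Tang and Yang (2022).

Chen, Christensen and Tamer (2018) calibrate level sets of a criterion by quasi posterior mass without point identification. Their basic results require a regular prior on a reduced-form parameter, which is the property that smeariness destroys. Quasi posteriors are also known to be nonstandard under weak identification (Andrews and Mikusheva, 2022). The idea that volume growth exponents govern singular posteriors comes from Watanabe (2009), and Nakabayashi (2026) studies nonstandard sample Fréchet means through the gradient of the Fréchet function. To our knowledge, the necessity of the penalty rate, the worst-case value $1/2$ and the critical dimension are new.

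Section 2 introduces the objects. Section 3 treats consistency and the limit of the posterior, and Section 4 treats coverage. Section 5 gives examples and Section 6 concludes. Proofs are collected in the Appendix.

### Notation

A prime denotes transposition and $\|\cdot\|$ the Euclidean or Riemannian norm. The Riemannian volume, normalized to have total mass one, is written $\mathrm{vol}$ or $dp$. The vector $Z$ has the law $N(0,I_m)$, and $\chi^2_{m,1-\alpha}$ is the $(1-\alpha)$-quantile of $\|Z\|^2$. The positive constants $c$ and $C$ may change from line to line but do not depend on $n$ or $p$.

## 2 Background

### 2.1 Fréchet mean and smeariness

Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, with dimension $m$, distance $d$ and diameter $D$. For a sample $X_1,\dots,X_n$ of $X\in\mathcal M$, put
$$F(p)=\mathbb E[d^2(p,X)],\qquad F_n(p)=\frac1n\sum_{i=1}^nd^2(p,X_i).$$
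A Fréchet mean $\mu$ is a minimizer of $F$.

Let $g(x,p)=-2u$, where $u$ is a measurably chosen shortest vector with $\exp_p(u)=x$. When $u$ is unique, $g(x,p)$ is the gradient of $d^2(\cdot,x)$ at $p$. For each $x$ this holds at almost every $p$, so the choice does not affect the posterior below. Define
$$G(p)=\mathbb E[g(X,p)],\qquad V(p)=\mathbb E[g(X,p)g(X,p)'],\qquad V=V(\mu).$$
We have $G=\nabla F$ wherever $F$ is differentiable. Near $\mu$, tangent spaces are identified with $\mathbb R^m$ by a smooth orthonormal frame.

**Definition 1.** Suppose $V$ is nonsingular. The law of $X$ is *isotropic of order* $k\ge0$ if, in some smooth chart $x$ centered at $\mu$,
$$V^{-1/2}G(x)=\|x\|^kx+o(\|x\|^{k+1}).$$

Order zero covers every $C^2$ Fréchet function with nonsingular Hessian at $\mu$, after a linear change of chart. Order $k>0$ is the rotationally symmetric form of $k$-smeariness, the regime associated with the rate $n^{-1/(2k+2)}$ in Eltzner and Huckemann (2019).

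### 2.2 Empirical likelihood and its quasi posterior

The empirical likelihood statistic (Owen, 2001; Kurisu and Otsu, 2026) is
$$\ell(p)=2\sup_\lambda\sum_{i=1}^n\log(1+\lambda'g(X_i,p))\in[0,\infty],$$
where $\lambda$ ranges over the vectors that make every argument of the logarithm positive. Given a prior density $\pi$ and a deterministic sequence $\varsigma_n\ge0$, the quasi posterior is
$$\Pi_n(dp)\propto q_n(p)\,dp,\qquad q_n(p)=\exp\{-\ell(p)/2-\varsigma_nF_n(p)\}\,\pi(p).\tag{1}$$
Under our assumptions, its normalizing constant is positive with probability tending to one. For $\alpha\in(0,1)$, the HPD set is
$$\mathcal C_{1-\alpha}=\{p:\Pi_n(q_n>q_n(p))\le1-\alpha\}.$$

### 2.3 Model spaces

The *model spaces* are $\mathbb S^m$, $\mathbb RP^m$ and $\mathbb CP^{m/2}$ with their standard metrics. The last is Kendall's space of planar shapes with $m/2+2$ landmarks. On a model space let
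$$s(p,x)=\sin^2\frac{\pi d(p,x)}{2D}.$$
This equals $(1-p'x)/2$ on the sphere and $1-|p'\bar x|^2$ on the projective spaces. A *polynomial* is an element of the algebra generated by the constants and the functions $s(\cdot,x)$. We write $\mathfrak P$ for the class of laws that have a strictly positive polynomial density and a unique Fréchet mean. The following consequence of the Funk–Hecke formula lets us prescribe Fréchet functions.

**Proposition 1.** *On a model space, the Fréchet function of a polynomial density is a polynomial. Conversely, for every polynomial $\psi$ and all small $\beta>0$, some strictly positive polynomial density has Fréchet function $\mathrm{const}+\beta\psi$. This density is invariant under every isometry that preserves $\psi$.*

## 3 Benchmark results

We work under the following conditions.

**Assumption 1.**

(i) *The $X_i$ are independent copies of $X$, and $F$ has a unique minimizer $\mu$.*

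(ii) *The minimizing geodesic from $\mu$ to $X$ is almost surely unique, and $V$ is nonsingular.*

(iii) *The prior density $\pi$ is continuous and strictly positive.*

The first half of (ii) is in fact automatic (Lytchak and Huckemann, 2025). No density is required of $X$. Every law in $\mathfrak P$ satisfies (i) and (ii).

**Theorem 1.**

(i) *If Assumption 1 holds and $\varsigma_n/\log n\to\infty$, then $\Pi_n\{p:d(p,\mu)\ge\delta\}\xrightarrow{p}0$ for every $\delta>0$.*

(ii) *Let $\mathcal M$ be a model space, let Assumption 1 (iii) hold, and suppose $\liminf\varsigma_n/\log n<\infty$. Then there is a law in $\mathfrak P$, with positive definite Hessian at $\mu$, such that along a subsequence $\Pi_n(O)\xrightarrow{p}1$ for every neighborhood $O$ of the set of maximizers of $F$.*

**Remark 1.** [A divergent penalty is not enough] Theorem 5 (i) of Kurisu and Otsu, in their version of June 3, 2025, asserts consistency whenever $\varsigma_n\to\infty$. Part (ii) with $\varsigma_n=\sqrt{\log n}$ is a counterexample. Their argument does not bound the normalizing constant from below. A flat critical point can outweigh the mean by a power of $n$ in volume, and the penalty has to overcome that power.

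To describe the posterior near $\mu$, we use the standardized gradient as a coordinate and ask what the volume measure looks like in it.

**Assumption 2.** *The following hold on an open neighborhood $N$ of $\mu$.*

(i) *For some $\theta\in(0,1]$, $d(p,\mu)\le C\|G(p)\|^\theta$ and $F(p)-F(\mu)\le C\|G(p)\|^{1+\theta}$.*

(ii) *The function $v(\epsilon)=\mathrm{vol}\{p\in N:\|V^{-1/2}G(p)\|\le\epsilon\}$ is regularly varying at zero with index $\gamma>0$. As $\epsilon\downarrow0$, the measures*
$$\nu_\epsilon(B)=\mathrm{vol}\{p\in N:V^{-1/2}G(p)\in\epsilon B\}/v(\epsilon)$$
*converge vaguely to a measure $\nu$ on $\mathbb R^m$.*

The limit necessarily satisfies $\nu(tB)=t^\gamma\nu(B)$ and $\nu\{\|y\|\le t\}=t^\gamma$ for $t>0$.

**Proposition 2.** *Let Assumption 1 hold.*

(i) *If $F$ is real analytic in some smooth chart around $\mu$, then Assumption 2 holds.*

(ii) *If the law is isotropic of order $k$, then Assumption 2 holds with $\theta=1/(k+1)$, $\gamma=m/(k+1)$ and $\nu(dy)\propto\|y\|^{\gamma-m}dy$.*

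Define
$$Z_n=V^{-1/2}\frac1{\sqrt n}\sum_{i=1}^ng(X_i,\mu),\qquad y_n(p)=\sqrt n\,V^{-1/2}G(p),$$
and
$$U_\nu(z)=\frac{\int_{\|z+y\|<\|z\|}e^{-\|z+y\|^2/2}\,\nu(dy)}{\int e^{-\|z+y\|^2/2}\,\nu(dy)}.\tag{2}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\varsigma_n/\log n\to\infty$ and $\varsigma_n=o(n^{(1+\theta)/2})$. Let $\Pi_n^\circ$ be the probability measure on $N$ with density proportional to $\exp\{-\|Z_n+y_n(p)\|^2/2\}$. Then $\|\Pi_n-\Pi_n^\circ\|_{TV}\xrightarrow{p}0$, and for every $\alpha\in(0,1)$,*
$$\mathbb P\{\mu\in\mathcal C_{1-\alpha}\}\to c_\alpha(\nu):=\mathbb P\{U_\nu(Z)\le1-\alpha\}.$$

**Remark 2.** [Smeariness acts on the prior] In the coordinate $y$, the likelihood is Gaussian for every degree of smeariness. This is why Wilks' theorem is robust. The prior, however, becomes $\nu$, whichever continuous positive $\pi$ one starts from. With a nonsingular Hessian, $\nu$ is a multiple of Lebesgue measure, $U_\nu(Z)$ is uniform, and $c_\alpha(\nu)=1-\alpha$. Under smeariness, $\nu$ may have a pole at the origin or be carried by a line. In the analytic case, $\gamma/2$ is the real log canonical threshold of $\|G\|^2$ (Watanabe, 2009).

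## 4 Coverage under smeariness

We now study the worst case (Section 4.1) and the isotropic case (Section 4.2), and then record a valid calibration (Section 4.3).

### 4.1 Worst-case coverage

**Theorem 3.** *Let Assumption 1 (iii) hold and let $\varsigma_n/\log n\to\infty$.*

(i) *On any $\mathcal M$, under the conditions of Theorem 2 and for $\alpha<1/2$,*
$$c_\alpha(\nu)\ge\frac12\,\mathbb P\Big\{\chi^2_m\le\frac14\log\frac{1-\alpha}\alpha\Big\}.$$

(ii) *Let $\mathcal M$ be a model space with $m\ge2$, and suppose $\limsup\log\varsigma_n/\log n\le1/2$. For every $\alpha\in(0,1)$ and $\delta>0$, some law in $\mathfrak P$ has $\lim_n\mathbb P\{\mu\in\mathcal C_{1-\alpha}\}$ within $\delta$ of $1/2$.*

(iii) *Let $\mathcal M$ be a model space, and suppose $\limsup\log\varsigma_n/\log n>1/2$. Then some law in $\mathfrak P$ has $\liminf_n\mathbb P\{\mu\in\mathcal C_{1-\alpha}\}=0$ for every $\alpha\in(0,1)$.*

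For the penalties in (ii), Propositions 1 and 2 show that Theorem 2 applies to every law in $\mathfrak P$. The three parts therefore combine as follows.

**Corollary 1.** *Let $\mathcal M$ be a model space with $m\ge2$, let Assumption 1 (iii) hold, and let $\varsigma_n/\log n\to\infty$. Put*
$$W_\alpha=\inf_{\mathfrak P}\ \liminf_{n\to\infty}\mathbb P\{\mu\in\mathcal C_{1-\alpha}\}.$$
*Then $W_\alpha\le1/2$ for every $\alpha\in(0,1)$. If $\limsup\log\varsigma_n/\log n\le1/2$, then $\lim_{\alpha\downarrow0}W_\alpha=1/2$. Otherwise $W_\alpha=0$ for every $\alpha$.*

The infimum is taken after the limit in $n$. The failure thus occurs at fixed distributions, and neither raising the nominal level nor tuning the penalty removes it from the class.

### 4.2 A critical dimension

For isotropic laws, the limiting coverage depends only on $\alpha$, $m$ and $k$. We denote it by $c_\alpha(m,k)$.

**Theorem 4.** *Let Assumption 1 hold for a law that is isotropic of order $k>0$. Let $\varsigma_n/\log n\to\infty$ and $\varsigma_n=o(n^{(k+2)/(2k+2)})$, and put $\gamma=m/(k+1)$.*

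(i) *We have $c_\alpha(m,k)<1-\alpha$ for every $\alpha\in(0,1)$ if and only if $m\ge2(k+1)$.*

(ii) *The ratio of actual to nominal error satisfies*
$$\lim_{\alpha\downarrow0}\frac{1-c_\alpha(m,k)}\alpha=\Lambda(m,k):=\begin{cases}0,&\gamma\le1,\\[4pt]\dfrac{\Gamma(\gamma/2)\,\Gamma((m+\gamma)/2-1)}{\Gamma(\gamma-1)\,\Gamma(m/2)},&\gamma>1.\end{cases}$$
*This limit is below, equal to or above one according as $m$ is below, equal to or above $2(k+1)$.*

(iii) *For fixed $\alpha$ and $k$, $c_\alpha(m,k)\to0$ as $m\to\infty$.*

**Remark 3.** [Relation to Stein's priors] The threshold is the point at which $\|y\|^{\gamma-m}$ becomes superharmonic. At $m=2(k+1)$, smeariness turns a flat prior on the manifold into the harmonic prior $\|y\|^{2-m}$ of Stein (1981). Superharmonicity makes the limiting posterior law of $\ell$ stochastically smaller than $\chi^2_m$, so the cutoff chosen by posterior mass is too low.

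### 4.3 Calibration by Wilks' theorem

The penalized criterion is valid if its cutoff is taken from the chi-squared law. Let
$$\mathcal D_{1-\alpha}=\{p:\ell(p)+2\varsigma_n(F_n(p)-\min F_n)\le\chi^2_{m,1-\alpha}\}.$$
Under the uniform prior this is a superlevel set of $q_n$. It combines the confidence set of Kurisu and Otsu (2026) with the relaxed mean sets of Schötz (2022) and Blanchard and Jaffe (2025).

**Proposition 3.** *Let Assumption 1 (i) and (ii) hold, with $\varsigma_n\to\infty$ and $\varsigma_n=O(\sqrt n)$. Then $\mathbb P\{\mu\in\mathcal D_{1-\alpha}\}\to1-\alpha$. Every neighborhood of $\mu$ contains $\mathcal D_{1-\alpha}$ with probability tending to one.*

## 5 Examples

Apply Proposition 1 to $\psi=s(\cdot,\mu)^j$. The resulting law is invariant under the isometries fixing $\mu$. These act transitively on unit tangent vectors, so $V$ is a multiple of the identity. The law is therefore isotropic of order $k=2j-2$, and Theorem 4 applies on every model space for every even $k>0$.

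For $k=2$, the order of the hemisphere example of Eltzner and Huckemann (2019), Theorem 4 (ii) gives the following exact values.

| $m$ | $\le3$ | 6 | 9 | 12 | 18 | 24 | 30 |
|---|---|---|---|---|---|---|---|
| $\Lambda(m,2)$ | 0 | 1 | 64/35 | 3 | 15/2 | 91/5 | 306/7 |

Undercoverage at all levels begins with $\mathbb S^6$, $\mathbb RP^6$ and planar shapes with five landmarks. On $\mathbb S^2$, isotropic laws of order two give conservative HPD sets at high levels. By Theorem 3 (ii), the same sphere carries non-isotropic laws whose coverage is arbitrarily close to $1/2$.

## 6 Conclusion

The chi-squared limit of empirical likelihood concerns a single point, whereas posterior mass depends on volumes around that point. Smeariness leaves the former intact and distorts the latter. This accounts for the logarithmic threshold on the penalty, the worst-case coverage $1/2$ and the critical dimension $2(k+1)$.

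Our counterexamples are confined to the model spaces, and our coverage results concern HPD sets only. We have not determined the exact value of $W_\alpha$ at a fixed level for penalties up to $n^{1/2+o(1)}$.

## A Appendix

We use $\|g\|\le2D$ and the fact that $d^2(p,x)$ is $2D$-Lipschitz in $p$. The latter gives $\sup|F_n-F|\xrightarrow{p}0$.

Squared distance on a compact manifold is uniformly semiconcave (Villani, 2009, Chapter 10): for all $p$, $x$ and tangent vectors $u$,
$$d^2(\exp_pu,x)\le d^2(p,x)+g(x,p)'u+C\|u\|^2.$$
Taking expectations with $u=-G(p)/(2C)$ gives $\|G(p)\|^2\le4C(F(p)-F(\mu))$. Hence $G(\mu)=0$. The same inequality at $\mu$ then gives $F(p)-F(\mu)\le Cd^2(p,\mu)$, and so
$$\|G(p)\|\le Cd(p,\mu).\tag{3}$$

It is convenient to rescale $q_n$ as
$$r_n(p)=\exp\{-\ell(p)/2-\varsigma_n(F_n(p)-F_n(\mu))\}\,\pi(p)/\pi(\mu).$$
Then $\mu\in\mathcal C_{1-\alpha}$ if and only if $U_n:=\Pi_n(r_n>r_n(\mu))\le1-\alpha$.

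### A.1 An auxiliary lemma

**Lemma 1.** *Let Assumption 1 (i) and (ii) hold.*

(i) *For all $p$ and $n$, $\mathbb E[e^{-\ell(p)/2}]\le2\exp\{-n\|G(p)\|^2/(64D^2)\}$.*

(ii) *Let $p_n$ be deterministic with $\sqrt n\|G(p_n)\|=O(1)$. If $V(p_n)\ge cI_m$, then $\ell(p_n)=O_p(1)$. If $p_n\to\mu$, then $V(p_n)\to V$ and $\ell(p_n)=\|Z_n+y_n(p_n)\|^2+o_p(1)$.*

(iii) *Let $B_n$ be deterministic sets of positive volume on which $\sqrt n\|G\|\le C$ and $V(p)\ge cI_m$. Then $\mathrm{vol}(B_n)/\int_{B_n}e^{-\ell/2}dp=O_p(1)$.*

*Proof.* (i) Let $\bar g=n^{-1}\sum_ig(X_i,p)$ and take $\lambda=\bar g/(8D^2)$. Then $|\lambda'g(X_i,p)|\le1/2$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\ell(p)/2\ge n\|\bar g\|^2/(16D^2)$. Hoeffding's inequality in the direction of $G(p)$ gives
$$\mathbb P\{\|\bar g\|<\|G(p)\|/2\}\le\exp\{-n\|G(p)\|^2/(32D^2)\}.$$
These two bounds imply the claim.

(ii) The vector $S_n=n^{-1/2}\sum_ig(X_i,p_n)$ is $O_p(1)$. Because $g$ is bounded, uniformly for $\eta$ in compact sets,
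$$2\sum_i\log(1+n^{-1/2}\eta'g(X_i,p_n))=2\eta'S_n-\eta'V(p_n)\eta+o_p(1).$$
The left side is concave. If $V(p_n)\ge cI_m$, the quadratic has a tight maximizer and curvature bounded away from zero. The global maxima therefore differ by $o_p(1)$, that is, $\ell(p_n)=S_n'V(p_n)^{-1}S_n+o_p(1)$.

Limits of minimizing geodesics are minimizing, so $g(X,p)\to g(X,\mu)$ almost surely and in $L^2$ as $p\to\mu$. Thus $V(p)\to V$. If $p_n\to\mu$, a variance computation gives $V^{-1/2}S_n=Z_n+y_n(p_n)+o_p(1)$.

(iii) Part (ii) holds along every sequence $p_n\in B_n$. Hence $\limsup_n\sup_{p\in B_n}\mathbb P\{\ell(p)>K\}\to0$ as $K\to\infty$. By Fubini's theorem and Markov's inequality, the probability that $\ell>K$ on more than half of $B_n$ is at most twice this supremum. Outside that event the ratio is at most $2e^{K/2}$. ∎

### A.2 Proof of Proposition 1

We use standard facts about these two-point homogeneous spaces (see Giné, 1975). If $X$ is uniform, then $S=s(p,X)$ has the $\mathrm{Beta}(a,b)$ law with $a=m/2$. Here $b=m/2$ on spheres, $b=1/2$ on real projective spaces and $b=1$ on complex projective spaces. The polynomials form the algebraic direct sum of the Laplace eigenspaces $\mathcal H_l$, $l\ge0$. For $Y\in\mathcal H_l$ and continuous $\phi$, the Funk–Hecke formula reads
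$$\int\phi(s(p,x))Y(x)\,dx=\mathbb E[\phi(S)Q_l(S)]\,Y(p),$$
where $Q_l$ is the orthogonal polynomial of degree $l$ for the law of $S$, normalized by $Q_l(0)=1$.

Now $d^2=\phi(s)$ with $\phi(s)=(2D/\pi)^2\arcsin^2\sqrt s=\sum_{j\ge1}\phi_js^j$. All $\phi_j$ are positive and their sum is finite. By Rodrigues' formula and integration by parts, $\mathbb E[S^jQ_l(S)]$ is a positive multiple of
$$(-1)^l\int_0^1\frac{d^l(s^j)}{ds^l}\,s^{a+l-1}(1-s)^{b+l-1}\,ds.$$
This vanishes for $j<l$ and has sign $(-1)^l$ for $j\ge l$. Hence every eigenvalue $\lambda_l=\mathbb E[\phi(S)Q_l(S)]$ is nonzero.

The first assertion follows from the Funk–Hecke formula. For the second, write $\psi=\sum_l\psi_l$ with $\psi_l\in\mathcal H_l$ and use the density $1+\beta\sum_{l\ge1}\psi_l/\lambda_l$. An isometry that preserves $\psi$ preserves each $\psi_l$. ∎

### A.3 Proof of Theorem 1

**Proof of (i).** By (3) and the continuity of $V(p)$ at $\mu$, Lemma 1 (iii) applies to the ball of radius $n^{-1/2}$ around $\mu$. Therefore
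$$\Big(\int q_n\,dp\Big)^{-1}\le O_p(n^{m/2})\,e^{\varsigma_n(F(\mu)+o_p(1))}.$$
On $\{d(p,\mu)\ge\delta\}$ we have $F\ge F(\mu)+\Delta$ for some $\Delta>0$. The posterior mass of this set is thus at most $O_p(n^{m/2})e^{-\varsigma_n(\Delta-o_p(1))}=o_p(1)$.

**Proof of (ii).** Work along a subsequence on which $\varsigma_n\le\kappa\log n$. Fix $\mu$ and write $s=s(\cdot,\mu)$. Apply Proposition 1 to $\psi=1-(1-s)^2$, with $\beta$ small enough that $\beta\kappa<m/3$.

The point $\mu$ is the unique minimizer of $F$, and the Hessian there is positive definite. The maximum $F(\mu)+\beta$ is attained exactly on $\{s=1\}$. Since $\|\nabla s\|=(\pi/D)\sqrt{s(1-s)}$,
$$\|G\|=c\,s^{1/2}(1-s)^{3/2}.$$
The density is bounded below, so $V(p)\ge cI_m$ on all of $\mathcal M$.

The set $B_n=\{1-s\le n^{-1/3}\}$ satisfies the conditions of Lemma 1 (iii). Its volume is at least $cn^{-b/3}\ge cn^{-m/6}$, because $b\le m/2$. Hence
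$$\Big(\int q_n\,dp\Big)^{-1}\le O_p(n^{m/6})\,e^{\varsigma_n(F(\mu)+\beta+o_p(1))}.$$
For fixed $\delta>0$ we have $\|G(p)\|\ge cd(p,\mu)$ on $\{s\le1-\delta\}$. By Lemma 1 (i), the integral of $e^{-\ell/2}$ over this set is $O_p(n^{-m/2})$. It follows that
$$\Pi_n\{s\le1-\delta\}\le O_p(n^{-m/3})\,n^{\kappa\beta+o_p(1)}=o_p(1).\qquad∎$$

### A.4 Proof of Proposition 2

**Proof of (i).** Work on a small closed ball in the chart, centered at $\mu=0$. The origin is an isolated zero of the analytic function $F-F(0)$. The Łojasiewicz inequalities (Bierstone and Milman, 1988, Section 6) give
$$(F-F(0))^\eta\le C\|\nabla_xF\|,\qquad\|x\|^a\le C(F-F(0)),$$
for some $\eta\in(0,1)$ and $a>0$. Moreover $V^{-1/2}G=A(x)\nabla_xF$ for a smooth invertible matrix $A(x)$. Assumption 2 (i) follows for small $\theta$.

Define $\tilde v$ and $\tilde\nu_\epsilon$ like $v$ and $\nu_\epsilon$, but with $A(0)$ in place of $A(x)$ and Lebesgue measure in place of volume. For a ball or box $B$, the sets $\{x:A(0)\nabla_xF(x)\in\epsilon B\}$ form a bounded, globally subanalytic family in $\epsilon$. By Comte, Lion and Rolin (2000), the volume of such a family is a polynomial in globally subanalytic functions of $\epsilon$ and their logarithms. By Puiseux expansion, it either vanishes for small $\epsilon$ or is asymptotic to $c\epsilon^r|\log\epsilon|^j$ for some $r$ and $j$.

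In particular $\tilde v$, which is positive, is regularly varying. Its index $\gamma$ is positive because $\tilde v(\epsilon)\le C\epsilon^{m\theta}$. For every bounded box, $\tilde\nu_\epsilon(B)$ is a bounded ratio of two functions of the above type, so it converges. Approximating continuous functions by step functions shows that $\tilde\nu_\epsilon$ has a vague limit $\nu$, with $\nu\{\|y\|\le t\}=t^\gamma$.

Finally, the sets $\{\|G\|\le K\epsilon\}$ in the ball shrink to the origin and have volume $O(\tilde v(\epsilon))$. On them, $A(x)\to A(0)$ and the volume density tends to a constant $c_0>0$. So for continuous compactly supported $\phi$,
$$\tilde v(\epsilon)^{-1}\int_N\phi(V^{-1/2}G/\epsilon)\,dp\to c_0\int\phi\,d\nu.$$
Since $\nu$ does not charge the unit sphere, $v(\epsilon)/\tilde v(\epsilon)\to c_0$. Assumption 2 (ii) follows.

**Proof of (ii).** Near $\mu$, $\|G\|$ lies between two constant multiples of $\|x\|^{k+1}$. Since $F$ is Lipschitz with gradient $G$ almost everywhere, $F-F(\mu)\le C\|x\|^{k+2}$. This gives Assumption 2 (i).

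Substitute $x=\epsilon^{1/(k+1)}u$ and apply dominated convergence. We obtain $v(\epsilon)\sim c\epsilon^{m/(k+1)}$, and $\nu$ is proportional to the image of Lebesgue measure under $u\mapsto\|u\|^ku$. This image is rotation invariant and homogeneous of degree $\gamma$, so it has the stated density. ∎

### A.5 Proof of Theorem 2

Write $v_n=v(n^{-1/2})$, $\nu_{(n)}=\nu_{n^{-1/2}}$, $\phi_z(y)=e^{-\|z+y\|^2/2}$ and $r_n^\circ(p)=1_N(p)\phi_{Z_n}(y_n(p))$. By (3), $v_n\ge cn^{-m/2}$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), together with $v\le1$, gives
$$\nu_{(n)}\{\|y\|\le t\}\le Ct^{\gamma+1}\qquad(t\ge1)\tag{4}$$
for large $n$. We first prove
$$\int|r_n-r_n^\circ|\,dp=o_p(v_n).\tag{5}$$

*Outside $N$.* For some $\Delta>0$, uniformly on this set, $r_n\le Ce^{-\varsigma_n(\Delta-o_p(1))}=o_p(n^{-m/2})$.

*Inside $N$, large $\|y_n\|$.* The variable $d^2(p,X)-d^2(\mu,X)$ has nonnegative mean and is bounded in absolute value by $2Dd(p,\mu)$. Hoeffding's lemma and Assumption 2 (i) give
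$$\mathbb E\,e^{-2\varsigma_n(F_n(p)-F_n(\mu))}\le e^{8D^2\varsigma_n^2d^2(p,\mu)/n}\le\exp\{C\varsigma_n^2n^{-1-\theta}\|y_n(p)\|^{2\theta}\}.\tag{6}$$
The last exponent is $o(1)(1+\|y_n(p)\|^2)$ uniformly on $N$. Combine this with the Cauchy–Schwarz inequality, the bound $e^{-\ell}\le e^{-\ell/2}$ and Lemma 1 (i). For large $n$ we obtain $\mathbb Er_n(p)\le Ce^{-c\|y_n(p)\|^2}$.

The same bound holds for $\mathbb Er_n^\circ(p)$, since $Z_n$ is uniformly sub-Gaussian. Hence
$$v_n^{-1}\,\mathbb E\int_{N\cap\{\|y_n\|>K\}}(r_n+r_n^\circ)\,dp\le C\int_{\|y\|>K}e^{-c\|y\|^2}\,\nu_{(n)}(dy).$$
By (4), the right side tends to zero as $K\to\infty$, uniformly in large $n$.

*Inside $N$, bounded $\|y_n\|$.* Take any $p_n\in N$ with $\|y_n(p_n)\|\le K$. By Assumption 2 (i), $p_n\to\mu$, and both the mean and the standard deviation of $\varsigma_n(F_n(p_n)-F_n(\mu))$ are $O(\varsigma_nn^{-(1+\theta)/2})=o(1)$. Lemma 1 (ii) and the continuity of $\pi$ then give $r_n(p_n)-r_n^\circ(p_n)\xrightarrow{p}0$.

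By (6) this difference is bounded in $L^2$, so it tends to zero in $L^1$. As the sequence $p_n$ was arbitrary, $\mathbb E|r_n-r_n^\circ|\to0$ uniformly on $N\cap\{\|y_n\|\le K\}$. This set has volume $O(v_n)$, which proves (5).

Since $\int r_n^\circ\,dp\ge v_ne^{-(\|Z_n\|+1)^2/2}$, (5) implies the convergence in total variation.

*Coverage.* Lemma 1 (ii) gives $r_n(\mu)=\phi_{Z_n}(0)+o_p(1)$. By (5) and Markov's inequality, we can choose $\eta_n\downarrow0$ so slowly that $|r_n(\mu)-\phi_{Z_n}(0)|\le\eta_n/2$ with probability tending to one, and $\mathrm{vol}\{|r_n-r_n^\circ|>\eta_n/2\}=o_p(v_n)$. As $r_n^\circ\le1$, the latter set has $\Pi_n^\circ$-mass $o_p(1)$. Thus
$$U_n^+(Z_n)-o_p(1)\le U_n\le U_n^-(Z_n)+o_p(1),\qquad U_n^\pm(z)=\frac{\int\phi_z\,1\{\phi_z>\phi_z(0)\pm\eta_n\}\,d\nu_{(n)}}{\int\phi_z\,d\nu_{(n)}}.$$

For $y\ne0$, the set of $z$ with $\|z+y\|=\|z\|$ is a hyperplane, and $\nu\{0\}=0$. By Fubini's theorem, $\nu\{y:\|z+y\|=\|z\|\}=0$ for almost every $z$. For such $z$ and any $z_n\to z$, vague convergence and (4) give $U_n^\pm(z_n)\to U_\nu(z)$. The extended continuous mapping theorem yields $U_n\xrightarrow{d}U_\nu(Z)$.

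It remains to exclude atoms in $(0,1)$. For a unit vector $e$ and $t>0$, homogeneity of $\nu$ gives
$$\frac{U_\nu(te)}{1-U_\nu(te)}=\frac{\int_{\|e+y\|<1}e^{t^2(1-\|e+y\|^2)/2}\,\nu(dy)}{\int_{\|e+y\|\ge1}e^{t^2(1-\|e+y\|^2)/2}\,\nu(dy)}.\tag{7}$$
The denominator is positive and nonincreasing in $t$. The numerator is either identically zero or strictly increasing. Each value in $(0,1)$ is therefore taken at most once on each ray, and has probability zero. ∎

### A.6 Proof of Theorem 3

**Proof of (i).** Let $B_z=\{y:\|z+y\|<\|z\|\}$. Let $I(z)$ and $O(z)$ be the $\nu$-integrals of $\phi_z$ over $B_z$ and its complement, and put $\kappa=(1-\alpha)/\alpha$. Then $O(z)>0$, and $U_\nu(z)>1-\alpha$ if and only if $I(z)>\kappa O(z)$.

The balls $B_z$ and $B_{-z}$ are disjoint. On $B_z$ we have $\phi_z/\phi_{-z}=e^{-2z'y}\le e^{4\|z\|^2}$. Hence $I(z)\le e^{4\|z\|^2}O(-z)$, and likewise with $z$ and $-z$ exchanged. If both $U_\nu(z)$ and $U_\nu(-z)$ exceed $1-\alpha$, then
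$$\kappa^2O(z)O(-z)<I(z)I(-z)\le e^{8\|z\|^2}O(z)O(-z).$$
So whenever $4\|z\|^2\le\log\kappa$, at least one of $U_\nu(\pm z)$ is at most $1-\alpha$. The symmetry of $Z$ finishes the proof.

**Proof of (ii).** We construct a law for which $\nu$ lies on a line, is almost one-sided, and has small $\gamma$.

*Step 1: the law.* Fix $\mu$ and an orthonormal basis $e_1,\dots,e_m$ of its tangent space, and put $o_i=\exp_\mu(De_i/2)$. The polynomials $x_i=s(\cdot,o_i)-s(\mu,o_i)$ form a chart near $\mu$. Write $x=(w,u)\in\mathbb R^{m-1}\times\mathbb R$. For $L>0$ and an integer $j\ge m$, define
$$h(w,u)=(u+L\|w\|^2)(u^2+\|w\|^4)^j,\qquad f(w,u)=A\|w\|^{4j+4}+\int_0^uh(w,t)\,dt.$$
Let $\eta(\tau)=(\tau+L)(1+\tau^2)^j$. Then
$$f(w,\tau\|w\|^2)=\|w\|^{4j+4}\Big(A+\int_0^\tau\eta\Big),\qquad f(0,u)=\frac{u^{2j+2}}{2j+2}.$$
The integral of $\eta$ is bounded below, so we can choose $A$ with $f>0$ off the origin. The polynomial $\psi=f(x)+s(\cdot,\mu)^{2j+3}$ then has $\mu$ as its unique minimizer on $\mathcal M$. Proposition 1 provides a law in $\mathfrak P$ with $F=\mathrm{const}+\beta\psi$. Theorem 2 applies to it by Proposition 2 (i).

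*Step 2: the measure $\nu$.* Under the dilations $\delta_t(w,u)=(tw,t^2u)$, the functions $f$, $\nabla_wf$ and $\partial_uf=h$ are homogeneous of degrees $4j+4$, $4j+3$ and $4j+2$. The gradient of $s^{2j+3}$ is $O(\|x\|^{4j+5})$. Hence, for a fixed unit vector $e$ and every $x$,
$$t^{-(4j+2)}V^{-1/2}G(\delta_tx)\to c\,h(x)\,e\qquad(t\downarrow0).\tag{8}$$

Put $|x|_*=(\|w\|^4+u^2)^{1/4}$. Euler's identity $w'\nabla_wf+2u\,\partial_uf=(4j+4)f$ gives $\|\nabla f\|\ge c|x|_*^{4j+3}$ near zero. The gradient of $s^{2j+3}$ is therefore at most $\|\nabla f\|/2$ in norm there. On a sufficiently small $N$, it follows that
$$\|G\|\ge c\|\nabla f\|\ge c|h|.\tag{9}$$

Let $\gamma=(m+1)/(4j+2)\le1/2$. The substitution $u=\tau\|w\|^2$ gives
$$\mathrm{Leb}\{0<\pm h\le r\}=c\,M_\pm r^\gamma,\qquad M_\pm=\int_{\pm(\tau+L)>0}|\eta(\tau)|^{-\gamma}\,d\tau,$$
with the same constant $c$ for both signs. The integrand is
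$$|\eta(\tau)|^{-\gamma}=(1+\tau^2)^{-(m+1)/4}\Big(\frac{\sqrt{1+\tau^2}}{|\tau+L|}\Big)^\gamma.\tag{10}$$
It is integrable because $m\ge2$ and $\gamma\le1/2$. So the sets $\{|h|\le r\}$ have finite Lebesgue measure.

Set $\epsilon=t^{4j+2}$ and change variables by $\delta_t$. By (8), (9) and dominated convergence, $\nu$ is proportional to the image of Lebesgue measure under $x\mapsto h(x)e$. Thus $\nu$ is carried by the line $\{re:r\in\mathbb R\}$, with density proportional to $M_{\operatorname{sgn}r}|r|^{\gamma-1}$.

*Step 3: the coverage.* With $\zeta=-Z'e\sim N(0,1)$, formula (2) becomes
$$U_\nu(Z)=\frac{M_{\operatorname{sgn}\zeta}\int_0^{2|\zeta|}\gamma r^{\gamma-1}e^{r|\zeta|-r^2/2}\,dr}{\sum_\pm M_\pm\int_0^\infty\gamma r^{\gamma-1}e^{\pm r\zeta-r^2/2}\,dr}.$$
Fix $L$ and let $j\to\infty$, so that $\gamma\to0$. For $\zeta\ne0$, each of the three integrals tends to one. By (10) and dominated convergence,
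$$M_\pm\to\bar M_\pm=\int_{\pm(\tau+L)>0}(1+\tau^2)^{-(m+1)/4}\,d\tau.$$
Choose $L$ so large that $\bar M_-/(\bar M_++\bar M_-)<\min(\alpha,1-\alpha)$. The limit of $U_\nu(Z)$ then exceeds $1-\alpha$ for $\zeta>0$ and is below $1-\alpha$ for $\zeta<0$. Hence $c_\alpha(\nu)\to1/2$ as $j\to\infty$.

**Proof of (iii).** Work along a subsequence on which $\varsigma_n\ge n^{1/2+3\delta}$ for some $\delta>0$. Apply Proposition 1 to $\psi=s(\cdot,\mu)^j$, where $(2j-1)\delta>1/2$.

For $u\ne0$ in the unit ball, put $p_n=\exp_\mu(n^{-\delta}u)$. Both $\sqrt n\|G(p_n)\|$ and $n^{1/2+\delta}(F(p_n)-F(\mu))$ tend to zero. In particular $\ell(p_n)=O_p(1)$. Also, $n^\delta\{d^2(p_n,X)-d^2(\mu,X)\}\to g(X,\mu)'u$ almost surely and boundedly. Therefore
$$T_n(u):=n^{1/2+\delta}(F_n(p_n)-F_n(\mu))=u'V^{1/2}Z_n+o_p(1).$$

The limit law of $u'V^{1/2}Z_n$ is continuous. So the event $\{\ell(p_n)\le\log n,\ T_n(u)\le-n^{-\delta}\}$ differs from $\{u'V^{1/2}Z_n<0\}$ by an event of vanishing probability. By Fubini's theorem, with probability tending to one it holds for at least a third of the unit ball of values $u$. For these values, $r_n(p_n)\ge cn^{-1/2}\exp(n^\delta)$.

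Hence $\int r_n\,dp\ge cn^{-m\delta-1/2}\exp(n^\delta)$ with probability tending to one. Since $r_n(\mu)\le1$,
$$1-U_n=\Pi_n(r_n\le r_n(\mu))\le\Big(\int r_n\,dp\Big)^{-1}\xrightarrow{p}0.\qquad∎$$

### A.7 Proof of Theorem 4

By Proposition 2 (ii), Theorem 2 applies with $\nu(dy)\propto\|y\|^{\gamma-m}dy$, where $0<\gamma<m$. Fix a unit vector $e$, let $\omega$ be uniform on the unit sphere, and put $R=\|Z\|$ and $a(r)=\mathbb E\|e+r\omega\|^{\gamma-m}$. Polar coordinates centered at $-z$ give $1-U_\nu(z)=T(\|z\|)$, where
$$T(t)=\frac{\mathbb E[a(R/t)1\{R>t\}]}{\mathbb E[a(R/t)]}.$$
By (7), $T$ decreases continuously and strictly from one to zero. Define $t_\alpha$ by $T(t_\alpha)=\alpha$. Then
$$1-c_\alpha(m,k)=\mathbb P\{R>t_\alpha\}.\tag{11}$$

**Proof of (ii).** As $\alpha\downarrow0$, $t_\alpha\to\infty$. The denominator of $T(t)$ equals $\mathbb E\|e+Z/t\|^{\gamma-m}$, which tends to one. Indeed, bounded convergence applies on $\{\|e+Z/t\|\ge1/2\}$. On the complement, the density of $e+Z/t$ is at most $Ct^me^{-t^2/8}$ and the singularity is integrable.

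For $r\ge1$, $\|e+r\omega\|$ is nondecreasing in $r$, so $a(r)\uparrow a(1)\in(0,\infty]$ as $r\downarrow1$. Conditionally on $R>t$, $R/t\to1$ in probability. Hence $T(t)/\mathbb P\{R>t\}\to a(1)$. By (11), the required limit is $1/a(1)$.

For $m=1$ we have $a(1)=\infty$. For $m\ge2$, $\|e+\omega\|^2/4$ has the $\mathrm{Beta}(\frac{m-1}2,\frac{m-1}2)$ law. This gives $a(1)=\infty$ for $\gamma\le1$. For $\gamma>1$, the duplication formula gives
$$a(1)=\frac{\Gamma(\gamma-1)\,\Gamma(m/2)}{\Gamma(\gamma/2)\,\Gamma((m+\gamma)/2-1)}=\frac{H(\gamma/2)}{H(m/2)},\qquad H(x)=\frac{\Gamma(x+\gamma/2-1)}{\Gamma(x)}.$$
By strict log-convexity of $\Gamma$, the function $H$ is strictly decreasing, constant or strictly increasing according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. Since $\gamma<m$, the comparison with one follows.

**Proof of (i).** Suppose $\gamma\ge2$. Away from the origin,
$$\Delta\|y\|^{\gamma-m}=(\gamma-m)(\gamma-2)\|y\|^{\gamma-m-2}\le0.$$
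With the value $+\infty$ at the origin, $\|y\|^{\gamma-m}$ is therefore superharmonic on $\mathbb R^m$. Its spherical means $a(r)$ are nonincreasing. They are not constant, as $a(0)=1$ and $a(r)\to0$ when $r\to\infty$.

Thus $T(t)<\mathbb P\{R>t\}$ for all $t>0$, and (11) gives $1-c_\alpha(m,k)>\alpha$. If instead $\gamma<2$, part (ii) gives $1-c_\alpha(m,k)<\alpha$ for small $\alpha$.

**Proof of (iii).** As for the shrinkage priors of Strawderman (1971), use a Gaussian scale mixture:
$$\|y\|^{\gamma-m}\propto\int_0^\infty\lambda^{(m-\gamma)/2-1}e^{-\lambda\|y\|^2/2}\,d\lambda.$$
Put $\tau=1/(1+\lambda)$. Under the law proportional to $\phi_z\,d\nu$, we then have $y\mid\tau\sim N(-\tau z,\tau I_m)$, and $\tau$ has density on $(0,1)$ proportional to
$$\tau^{\gamma/2-1}(1-\tau)^{(m-\gamma)/2-1}e^{\tau\|z\|^2/2}.$$

Let $\rho=\gamma/m=1/(k+1)$, and let $m\to\infty$ with $\|z\|^2/m\to1$. By Laplace's method, $\tau$ concentrates at the maximizer of the strictly concave function $\rho\log\tau+(1-\rho)\log(1-\tau)+\tau$. This maximizer is $\sqrt\rho$. Consequently, in probability,
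$$\|z+y\|^2/m\to(1-\sqrt\rho)^2+\sqrt\rho=1-\sqrt\rho+\rho<1,$$
so that $U_\nu(z)\to1$. Since $\|Z\|^2/m\xrightarrow{p}1$, we conclude that $U_\nu(Z)\xrightarrow{p}1$. ∎

### A.8 Proof of Proposition 3

Let $\mu_n$ be a measurable minimizer of $F_n$. Uniform convergence gives $\mu_n\xrightarrow{p}\mu$. The class $\{d^2(p,\cdot)\}$ is Lipschitz in a compact finite-dimensional index, and hence Donsker (van der Vaart, 1998, Example 19.7). By asymptotic equicontinuity,
$$0\le F_n(\mu)-F_n(\mu_n)\le(F_n-F)(\mu)-(F_n-F)(\mu_n)=o_p(n^{-1/2}).$$
The penalty at $\mu$ is therefore $o_p(1)$, while $\ell(\mu)\xrightarrow{d}\chi^2_m$ by Lemma 1 (ii). This proves the coverage statement.

On $\mathcal D_{1-\alpha}$ we have $F_n-\min F_n\le C/\varsigma_n$. Hence $F-F(\mu)=o_p(1)$ uniformly on that set. The second statement follows from compactness and the uniqueness of $\mu$. ∎
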